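# Indexing Group Steiner Tree: Polylogarithmic Approximation and Query-Time Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Keyword search solves the Group Steiner Tree Problem many times on one graph, once for each query of $g$ keywords. Existing index-based solvers guarantee only a ratio linear in $g$, and existing solvers with a sublinear ratio process the whole graph. We study how much of the input a query must read. For undirected graphs with polynomially bounded positive integer edge weights and any fixed $\varepsilon>0$, we give a randomized, updatable index of size $O(N^{1+\varepsilon})$, where $N$ is the input size. It returns an $O(\log^3 g)$-approximation in $O(qN^{\varepsilon})$ time, where $q$ is the total size of the queried groups. It can also skip the $\alpha$ largest groups at an additive cost of $O(\alpha)$ in the ratio.

This cost is necessary. Under the Orthogonal Vectors Hypothesis, an index with fixed polynomial construction time and $O(N^{1-\delta})$ query time has ratio $\Omega(\alpha)$ on queries with $\alpha$ large groups. Its ratio is therefore $\Omega(g)$ in general, even on a star. For fixed $g$ and indexes whose records each depend on at most $k$ keywords, we prove unconditionally that the best ratio attainable with polylogarithmically many reads on rooted queries is exactly $\lceil (g-1)/k\rceil$.

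## 1 INTRODUCTION

The Group Steiner Tree Problem (GSTP) takes an edge-weighted graph and $g$ groups of vertices, and asks for a lightest tree that meets every group. We treat it as a query problem. The graph and a dictionary of groups, of total size $N$, are known in advance, and each query names $g$ of the groups.

**Application Scenarios.** In *keyword search*, a knowledge graph stores the entities matched by each keyword, and a user asks how a few keywords are related. In *team formation*, a social network stores the experts who have each skill, and a project lists the skills it needs. In both, one large graph serves many short queries.

**Motivation.** Yang, Chen, He, and Cheng [27] obtained ratio $O(\sqrt g)$ at the speed of index-free linear-approximation solvers. Their algorithm MonoGST+ still computes a full shortest-path tree from every group but the smallest. They identify this as a limitation and propose lightweight, updatable indexes as a remedy. The index-based solver KeyKG$^+$ [24] has ratio $g-1$. Ratio $O(\log^2 g)$ is now achievable in polynomial time, but with a large exponent [6].

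This leaves a basic question: *once preprocessing is allowed, how much of the input must a query read to achieve a ratio sublinear in $g$?*

**Our Work.** On undirected edge-weighted graphs, a query need not search the graph, but in the worst case it must spend time almost linear in the size of its groups. Order the groups so that $|K_1|\le\dots\le|K_g|$, and for $0\le\alpha<g$ let
$$q_\alpha=\alpha|K_1|+\sum_{i=1}^{g-\alpha}|K_i| .$$
Thus $q_0$ is the total size of the groups, and $q_\alpha$ ignores the sizes of the $\alpha$ largest.

- For polynomially bounded positive integer weights, our randomized index SketchGST achieves ratio $O(\alpha+\log^3 g)$ in $O(q_\alpha N^\varepsilon)$ time. It has size $O(N^{1+\varepsilon})$ and handles group updates in $O(N^\varepsilon)$ time (Theorem 2). A variant with $\alpha=0$ also handles edge updates (Corollary 1).
- Under the Orthogonal Vectors Hypothesis (OVH), the term $\alpha$ is optimal up to a constant factor among all indexes with fixed polynomial construction time and $O(N^{1-\delta})$ query time (Theorem 3). With vertex weights or directed edges, a linear ratio is forced even when every group is a single vertex (Corollary 2).
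- If each record of an index depends on at most $k$ keywords, then for fixed $g$ the threshold is exactly $\lceil(g-1)/k\rceil$. This holds without any hypothesis or space bound (Theorem 4).

**Table 1: Comparison of GST query methods.**

| Method | Index | Query time | Ratio |
|---|---|---|---|
| MonoGST+ [27] | none | $\Omega(gm)$ | $O(\sqrt g)$ |
| Belgi and Nutov [6] | none | polynomial | $O(\log^2 g)$ |
| KeyKG$^+$ [24] | exact hub labels | $O(n^2g+ng^3)$ | $g-1$ |
| SketchGST (ours) | size $O(N^{1+\varepsilon})$ | $O(q_\alpha N^\varepsilon)$ | $O(\alpha+\log^3 g)$ |
| Lower bound under OVH (ours) | built in $O(N^a)$ time | $O(N^{1-\delta})$, with $\alpha$ large groups | $\Omega_{a,\delta}(\alpha)$ |

## 2 PRELIMINARIES

### 2.1 Notation

Unless stated otherwise, $G=\langle V,E,w\rangle$ is connected and undirected, with $n$ vertices, $m$ edges, and integer weights between $1$ and $n^{O(1)}$. Let $\mathrm{Ball}(x,R)=\{v:\mathrm{dist}(x,v)\le R\}$. Each keyword has a nonempty group of vertices, and $N$ is $n+m$ plus the total size of all groups.

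A query names $g\ge2$ distinct keywords, whose groups $K_1,\dots,K_g$ are ordered by size. Their vertices are *terminals*. The query is *rooted* if $|K_1|=1$. A group Steiner tree (GST) meets every $K_i$, and $\mathrm{OPT}$ is its minimum weight.

A GST may have more edges than our query time. An *answer* is therefore a list of pointers to stored paths whose union is connected and meets every group. Its cost is their total length, and any spanning tree of the union is a GST of no greater weight. Our lower bounds apply even to indexes that only output a number in $[\mathrm{OPT},\beta\cdot\mathrm{OPT}]$ with probability at least $2/3$. We call $\beta$ the ratio.

Time and space bounds are in expectation. Queries and updates are independent of the random bits of the index. Constants may depend on $\varepsilon\in(0,1)$.

### 2.2 All-Distances Sketches

Order $V$ uniformly at random. Let $S_\theta(x,R)$ be the first $\theta$ vertices of $\mathrm{Ball}(x,R)$ in this order, or the whole ball if it is smaller. For an integer $\kappa$, the *sketch* of $x$ is $A(x)=\bigcup_{R\ge0}S_\kappa(x,R)$, stored with distances from $x$. It determines $S_\theta(x,R)$ for all $R$ and all $\theta\le\kappa$.

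Each sketch has expected size $O(\kappa\log n)$, and pruned Dijkstra searches compute all sketches in $O(\kappa m\,\mathrm{polylog}\,n)$ expected time [9]. If $c\in A(x)$, then $c\in A(x')$ for every $x'$ on a shortest $x$–$c$ path. One next-hop pointer per entry therefore stores these paths.

**Lemma 1.** *Let $0\le s\le R$. With probability at least*
$$1-\left(1-\frac{|\mathrm{Ball}(y,R-s)|}{|\mathrm{Ball}(y,R+s)|}\right)^{\theta},$$
*some vertex belongs to $S_\theta(x,R)$ for all $x\in\mathrm{Ball}(y,s)$.*

*Proof.* With at least this probability, one of the first $\theta$ vertices of $\mathrm{Ball}(y,R+s)$ lies in $\mathrm{Ball}(y,R-s)$. That vertex works because $\mathrm{Ball}(y,R-s)\subseteq\mathrm{Ball}(x,R)\subseteq\mathrm{Ball}(y,R+s)$. □

### 2.3 Hardness Tools

**OVH.** For every $\delta'>0$ there is $c$ such that no bounded-error randomized algorithm decides in $O(M^{2-\delta'})$ time whether two sets of $M$ vectors in $\{0,1\}^{c\log M}$ contain an orthogonal pair. This follows from the randomized Strong Exponential Time Hypothesis [26].

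**Fact 1** ([22, Theorem 3.1]). *For $2\le T\le d$ there is a polynomial-time protocol for $x,y\in\{0,1\}^d$ of the following form. The holder of $y$ receives a proof of $O(d\log T/T)$ bits. Shared coins are tossed, and the holder of $x$ sends $O(T\log T)$ bits determined by $x$ and the coins. The holder of $y$ then accepts or rejects. If $x\cdot y=0$, some proof is always accepted. Otherwise, every proof is accepted with probability at most $1/2$.*

**Fact 2.** *Suppose $p\ge2$ players use a shared blackboard to decide whether $p$ subsets of $\{1,\dots,u\}$ have a common element.*

*(a) If each player sees all sets but its own, they need $\Omega(u/4^p)$ bits deterministically [21], and $\Omega(\sqrt u/(p2^p))$ bits with bounded error [23].*

*(b) If each player sees only its own set, they need $\Omega(u/p^2)$ bits with bounded error, even under the promise that the sets are pairwise disjoint or have a common element [5].*

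## 3 TreeGST: A BASIC ALGORITHM

### 3.1 Basic Idea

SketchGST will reduce a query to instances on shallow trees, which must be solved in almost linear time. Let $F$ be a rooted tree of depth at most $h$. Its nodes have weights $\omega(u)\ge0$, the root has weight zero, and each leaf has one of at most $g$ colors. We want a light subtree that contains the root and a leaf of every color.

We traverse $F$ depth first and tentatively collect new colors. Each collected leaf offers a price $\rho$ to each of its ancestors, itself included. *A node that is not paid for releases everything collected below it.*

### 3.2 Algorithm Design

```
Algorithm 1: Sweep(u, U, ρ)             (uses a global stack of leaves)
1  s ← height of the stack
2  if u is a leaf then
3      if u's color is in U and is not on the stack then push u
4  else foreach child v of u do Sweep(v, U, ρ)
5  if ρ·(height of the stack − s) < ω(u) then pop down to height s

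Algorithm 2: TreeGST(F, W)
1  U ← all required colors;  T ← {root}
2  repeat ⌊log₂ g⌋ + 1 times, stopping early if U = ∅
3      empty the stack;  Sweep(root, U, 2W/|U|)
4      add to T the paths from the root to the leaves on the stack
5      remove their colors from U
6  return T if U = ∅, and failure otherwise
```

**Running Example.** Let $\rho=1$. The root has a child of weight 3 with leaves colored 1 and 2, followed by a child of weight 1 with leaves colored 2 and 3. Leaves have weight zero. The first child collects two colors and releases both. The second collects colors 2 and 3 and keeps them. The loss of color 1 is charged to the first child, which every solution must contain.

### 3.3 Algorithm Analysis

**Lemma 2.** *Let $P$ be the stack after a sweep from the root that starts with an empty stack.*

*(a) The paths from the root to $P$ have a union of weight at most $h\rho|P|$.*

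*(b) If a subtree $F^*$ contains the root and a leaf of every color in $U$, then $|U|-|P|\le\omega(F^*)/\rho$.*

*Proof.* (a) Let $u$ be a non-root node on these paths. The leaves of its subtree that are on the stack when its visit ends are later all kept or all popped. At least one is kept, so all are. By line 5, $\omega(u)$ is at most $\rho$ times the number of leaves of $P$ in its subtree. Each leaf is counted at most $h$ times.

(b) Take a color of $U$ missing from $P$, and its leaf $x$ in $F^*$. After line 3 at $x$, some leaf of this color is on the stack. It is eventually popped by a node $u$ whose visit began before that leaf was pushed and ends after line 3 at $x$. Hence $u$ is $x$ or an ancestor of $x$, so $u\in F^*$. Charge the color to $u$. A node $u$ pops at most $\omega(u)/\rho$ leaves. □

**Theorem 1.** *TreeGST takes $O(|F|\log g)$ time. Any tree it returns has weight at most $2hW(\lfloor\log_2 g\rfloor+1)$. It succeeds whenever some subtree of weight at most $W$ contains the root and all required colors.*

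*Proof.* By Lemma 2(a), each round adds weight at most $2hW$. If the stated subtree exists, Lemma 2(b) shows that each round at least halves $|U|$. A sweep takes linear time using an array of color flags. This array can be shared across calls by resetting only the flags that were changed. □

## 4 SketchGST: AN INDEX-BASED ALGORITHM

### 4.1 Basic Idea

At each of $O(\log g)$ distance scales, a terminal reads a few nearby centers from its sketches. Every way of choosing one center per scale gives a copy of the terminal, and the copies form a forest.

A single copy per terminal would lose a factor $\log n$, as in a probabilistic tree embedding. *Several copies let an optimum solution keep its current center for longer.* We show that $N^{\varepsilon}$ copies reduce the loss to $O(\log g)$.

### 4.2 Algorithm Design

Fix the parameters
$$\eta=\varepsilon/3,\qquad \kappa=\lceil\max\{n^\eta,\ln^2(20n^2)\}\rceil,\qquad t=4\lceil2/\eta\rceil,\qquad b=4^{\lceil1/\eta\rceil}.$$

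**The Index.** We store sketches $A^1$ and $A^2$ for two independent orders, with corresponding sets $S^1_\theta$ and $S^2_\theta$. Each group $K$ is stored in a search tree. For each center $c$ that occurs in the first sketch of a member of $K$, we also keep the set $\{x\in K:c\in A^1(x)\}$, ordered by distance to $c$. Scanning $A^1(v)$ then gives
$$\mathrm{est}(v,K)=\min\{\mathrm{dist}(v,c)+\mathrm{dist}(c,x): x\in K,\ c\in A^1(v)\cap A^1(x)\},$$
together with two stored paths that realize it.

**The Forest.** For a query, set
$$H=\lceil\log_b g\rceil,\qquad \theta=\max\{2,\lfloor n^{\eta/(H+1)}\rfloor\},\qquad \sigma=H+1+\lceil\log_\theta n\rceil .$$
Since $n^{\eta/(2(H+1))}\le\theta\le2n^{\eta/(H+1)}$ and $4^{H+1}\le16g^\eta$, we have
$$\sigma=O(\log g),\qquad(2\theta)^{H+1}\le16(gn)^\eta.\tag{1}$$

Given a guess $Z$ for $\mathrm{OPT}$, let $D=256\sigma Z$ and $r_j=D/b^j$ for $0\le j\le H$. Draw all radii $R^1_j,R^2_j$ independently and uniformly from $[r_j,2r_j]$. The *centers* of $x$ at level $j$ are
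$$C_j(x)=S^1_\theta(x,R^1_j)\cup S^2_\theta(x,R^2_j).$$
There are at most $2\theta$ of them, all within distance $2r_j$ of $x$.

The *words* of a terminal $x\in K_i$ are the sequences $(c_0,\dots,c_H,\langle x,i\rangle)$ with every $c_j\in C_j(x)$. A set of words defines a forest whose nodes are their nonempty prefixes. The node $(c_0,\dots,c_j)$ has level $j$ and is *located* at $c_j$. A full word is a leaf of level $H+1$, with location $x$ and color $i$. Roots have weight zero, and a node of level $j\ge1$ has weight $4r_{j-1}$.

For a non-root node $u$, take the terminal $x$ of any leaf in its subtree. The *link* of $u$ consists of the stored paths from $x$ to the locations of $u$ and of its parent. Its length is at most $\omega(u)$. The links of a subtree have a connected union that contains the terminals of its leaves.

```
Algorithm 3: SketchGST(K₁, …, K_g, α)
1  if some vertex of K₁ lies in all g groups then return it
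2  compute est(x, Kᵢ) for all x ∈ K₁ and i > g − α
3  for Z = 1, 2, 4, … while Z < 2w(E)
4      K′ ← {x ∈ K₁ : est(x, Kᵢ) ≤ tZ for all i > g − α}
5      build the forest of all words of K′ (color 1) and K₂, …, K_{g−α}
6      foreach tree F of the forest
7          if TreeGST(F, 6bD) returns a tree T with colors 1, …, g − α then
8              x ← the terminal of a leaf of T with color 1
9              return the links of T and the paths of est(x, Kᵢ), i > g − α
10 return stored paths from one vertex of each group to the first vertex
   of the first order
```

Line 4 ensures that the tree built for the small groups is close to each skipped group. Line 10 is always possible because the first vertex of an order belongs to every sketch for that order.

### 4.3 Algorithm Analysis

#### 4.3.1 Approximation Ratio.

**Lemma 3.** *With probability at least $19/20$, every pair $x,y$ has a center $c\in A^1(x)\cap A^1(y)$ with $\mathrm{dist}(x,c)+\mathrm{dist}(c,y)\le t\cdot\mathrm{dist}(x,y)$.*

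*Proof.* If $x=y$, take $c=x$. Otherwise let $s=\mathrm{dist}(x,y)$. Some integer $0\le i<\lceil2/\eta\rceil$ satisfies
$$|\mathrm{Ball}(y,2(i+1)s)|\le\sqrt\kappa\,|\mathrm{Ball}(y,2is)|,$$
since otherwise the last ball would have more than $n$ vertices. Apply Lemma 1 with parameter $\kappa$ and $R=(2i+1)s$. Except with probability $e^{-\sqrt\kappa}\le1/(20n^2)$, there is a common center within distance $R\le ts/2$ of both vertices. A union bound finishes the proof. □

We next measure how far one can move without changing center. Let $p_j(y)$ be the largest $p\le r_j/2$ such that one vertex belongs to $C_j(x)$ for all $x$ with $\mathrm{dist}(x,y)<p$. This number is positive, and the triangle inequality gives
$$p_j(x)\le p_j(y)+\mathrm{dist}(x,y).\tag{2}$$

**Lemma 4.** *For every vertex $y$, $\ \sum_{j=0}^H\mathbb E[r_j/p_j(y)]\le8\sigma$.*

*Proof.* We first note that for $z\ge0$ and $\theta\ge2$,
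$$(1-e^{-z})^\theta\le 2z/\ln\theta.\tag{3}$$
This is trivial if $z\ge\frac12\ln\theta$. Otherwise, using $(\theta-1)/\sqrt\theta\ge\ln\theta$, the left side is at most $z(1-\theta^{-1/2})^{\theta-1}\le z/\theta$.

Let $\varphi(R)=\ln|\mathrm{Ball}(y,R)|$. Fix $j$, write $r=r_j$, and put $\gamma_j=(\varphi(4r)-\varphi(r/2))/\ln\theta$. For $0<s\le r/2$, Lemma 1 and Equation (3) bound the probability that a given one of the two orders supplies no common center for $\mathrm{Ball}(y,s)$ by
$$\frac{2}{r\ln\theta}\int_r^{2r}\big(\varphi(R+s)-\varphi(R-s)\big)\,dR=\frac{2}{r\ln\theta}\left(\int_{2r-s}^{2r+s}\varphi-\int_{r-s}^{r+s}\varphi\right)\le\frac{4s\gamma_j}{r}.$$
The two orders and their radii are independent, so $\Pr[p_j(y)<s]\le(4s\gamma_j/r)^2$. *The square makes the following integral converge*, which is why the index has two sketches:
$$\mathbb E[r/p_j(y)]\le2+\int_2^\infty\min\{1,(4\gamma_j/u)^2\}\,du\le2+8\gamma_j .$$
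Since $b\ge8$, the intervals $(r_j/2,4r_j)$ are disjoint. Hence $\sum_j\gamma_j\le\log_\theta n$, and the lemma follows. □

**Lemma 5.** *Let $Z\ge\mathrm{OPT}$. Fix an optimum GST and one of its terminals from each of $K_1,\dots,K_{g-\alpha}$. With probability at least $7/8$, one can choose a word for each of these terminals so that the words form a single tree of weight at most $6bD$.*

*Proof.* List the terminals as $y_1,y_2,\dots$ in depth-first order of the optimum tree. The distances $d_i=\mathrm{dist}(y_i,y_{i+1})$ sum to at most $2\,\mathrm{OPT}$.

For each level $j$ separately, cut the list into runs. A run that starts at $y_a$ continues while $\mathrm{dist}(y_a,y_i)<p_j(y_a)$. Its members have a common center, which we choose as their letter at level $j$. Let $X_j$ be the number of runs minus one.

Consider a run $y_a,\dots,y_e$ other than the last. Then $d_a+\dots+d_e\ge p_j(y_a)$. By Equation (2), $p_j(y_i)<2p_j(y_a)$ throughout the run. Hence $\sum_{i=a}^e d_i/p_j(y_i)\ge1/2$, and so $X_j\le2\sum_i d_i/p_j(y_i)$. Lemma 4 gives
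$$\mathbb E\sum_{j=0}^H r_jX_j\le2\cdot2\,\mathrm{OPT}\cdot8\sigma\le D/8 .$$

By Markov's inequality, $\sum_jr_jX_j<D$ with probability at least $7/8$. Assume this holds. Since $r_0=D$, we have $X_0=0$, so all words have the same first letter. They have at most $1+X_1+\dots+X_j$ distinct prefixes at level $j\le H$. Using $\sum_{j\ge i}4r_{j-1}\le5r_{i-1}$ and $gr_H\le D$, their tree has weight at most
$$\sum_{j=1}^H4r_{j-1}\Big(1+\sum_{i=1}^jX_i\Big)+4gr_H\le5D+5b\sum_{i=1}^Hr_iX_i+4D\le6bD.\qquad\square$$

#### 4.3.2 Time Complexity.

Construction takes $O(\kappa N\,\mathrm{polylog}\,N)$ time and space. Adding a vertex to a group, or removing it, changes one ordered set per entry of its first sketch.

Line 1 makes at most $g|K_1|\le q_\alpha$ membership tests, and line 2 scans $\alpha|K_1|$ sketches. There are $O(\log n)$ guesses. By Equation (1), each forest has $O(q_\alpha(gn)^\eta\log g)$ nodes. Reading the centers, building the forest, and running TreeGST on all its trees take this much time up to polylogarithmic factors. Since $g,n\le N$, a query takes $O(q_\alpha N^{3\eta})$ time.

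**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For connected undirected graphs with polynomially bounded positive integer edge weights, SketchGST has construction time and size $O(N^{1+\varepsilon})$. It adds a vertex to a group, or removes one, in $O(N^\varepsilon)$ time. For any $0\le\alpha<g$, it answers a query in $O(q_\alpha N^\varepsilon)$ time. The answer is always feasible, and with probability at least $3/4$ its cost is $O(\alpha+\log^3g)\cdot\mathrm{OPT}$.*

*Proof.* The resource bounds were shown above. Line 1 handles $\mathrm{OPT}=0$. Otherwise, consider the guess with $\mathrm{OPT}\le Z<2\,\mathrm{OPT}$. The events of Lemmas 3 and 5 both hold with probability greater than $3/4$.

By Lemma 3, the chosen optimum terminal in $K_1$ passes the test in line 4. The forest therefore contains the tree of Lemma 5, and TreeGST succeeds by Theorem 1. So the algorithm returns at this guess or an earlier one. By Theorem 1 with $h=H+1$, the cost is at most
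$$2(H+1)\cdot6b\cdot256\sigma Z\cdot(\lfloor\log_2g\rfloor+1)+\alpha tZ=O(\alpha+\log^3g)\cdot\mathrm{OPT}.\qquad\square$$

### 4.4 Extensions

**Edge Updates.** We use two deterministic structures of Haeupler, Long, and Saranurak [16, Theorems 1.3 and 1.8]. For fixed $\eta>0$ and polynomially bounded positive integer weights, both handle edge insertions and deletions in $O(n^\eta)$ amortized time.

The first reports $O(1)$-approximate distances in $O(\log\log n)$ time, and corresponding paths in constant additional time per edge. The second also handles insertions and deletions in a vertex set $X$ within the same update time. It maintains a graph $G'$ of size $O(|X|n^\eta)$ whose distances on $X$ dominate those of $G$ and exceed them by at most a constant factor.

**Corollary 1.** *Consider a sequence of edge and group updates that starts from the empty graph on $n$ vertices, with $G$ connected at query times and $N$ the largest input size so far. Updates can be handled in $O(N^\varepsilon)$ amortized time. Queries take $O(q_0N^\varepsilon)$ amortized time, plus the time to write the paths, and have ratio $O(\log^3g)$ with probability at least $3/4$.*

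*Proof.* Maintain both structures with $\eta$ a small constant multiple of $\varepsilon$. At query time, insert all terminals into $X$. A depth-first tour of an optimum GST shows that $G'$ has a GST of weight $O(\mathrm{OPT})$. If necessary, discard overlong edges of $G'$ and scale and round the others to positive integers, losing a constant factor.

Build SketchGST with parameter $\eta$ on the component of $G'$ containing the terminals, and run the query with $\alpha=0$. The returned paths form a connected graph on their endpoints. Traversing it depth first orders one terminal per group so that consecutive distances in $G$ sum to at most twice the cost. Join consecutive terminals using the first structure, and empty $X$. □

**Other Ratios.** Join each terminal to the entries of its first sketch, using distances as weights. The resulting graph has $O(q_0\kappa\log n)$ expected size. In the event of Lemma 3, its optimum is at most $2t\cdot\mathrm{OPT}$. With $\eta$ small enough, running [6] on it gives ratio $O(\log^2g)$ in $q_0^{O(1)}N^\varepsilon$ time. Running the exact algorithm of [10] gives a constant ratio in $O(3^gq_0N^\varepsilon)$ time.

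## 5 LOWER BOUNDS

### 5.1 Basic Idea

Our hard graphs are stars with unit weights. The center $o$ forms one group, and the other relevant groups consist of leaves. A GST is then a set of leaves that hits these groups. We build instances in which *either one leaf lies in all the large groups, or no leaf lies in more than $k$ of them*, where $k$ does not depend on the number of groups.

### 5.2 Arbitrary Indexes

**Theorem 3.** *Assume OVH. For all $a\ge1$ and $\delta\in(0,1)$ there is an integer $k$ such that the following holds for all fixed $g>\alpha\ge1$. No index built in $O(N^a)$ time answers queries of $g$ keywords in $O(N^{1-\delta})$ time with ratio less than $\alpha/k$. This is true even if $G$ is a star with unit weights and $g-\alpha$ of the queried groups equal $\{o\}$.*

*Proof.* Let $c$ be given by OVH for $\delta'=\delta/(9a)$. Let $X$ and $Y$ be sets of $M$ vectors of dimension $d=c\log_2M$. Split $Y$ into $O(M/s)$ buckets of size at most $s=M^{1/(4a)}$, and set $\zeta=\delta/4$.

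*Parameters.* Since $d=4ac\log_2s$, a sufficiently large constant $T$ in Fact 1 makes proofs at most $\zeta\log_2s$ bits long. Messages then have some constant length $L$. Put
$$\ell=\lfloor\zeta\log_2s/L\rfloor,\qquad k=\lceil L(8a+2)/\zeta\rceil .$$
The integer $k$ depends only on $a$ and $\delta$. For each $i\in\{1,\dots,\alpha\}$, independently draw the coins for $\ell$ independent executions of the protocol.

*Construction.* For each bucket, build a star with one leaf $\langle y,\mu\rangle$ for every vector $y$ in the bucket and every proof $\mu$. Create a keyword $\langle i,z\rangle$ for every $i$ and every sequence $z$ of $\ell$ messages. Its group contains $\langle y,\mu\rangle$ exactly when the holder of $y$, given $\mu$, accepts all messages of $z$ under the coins drawn for $i$.

Give each such keyword one private leaf, so that its group is nonempty. Add $g-\alpha$ keywords with group $\{o\}$. There are $O(s^{1+\zeta})$ leaves and $O(s^\zeta)$ keywords, so $N=O(s^{1+2\zeta})$.

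For $x\in X$, let $z_i(x)$ be its sequence of messages under the coins for $i$. The query for $x$ consists of the $\alpha$ keywords $\langle i,z_i(x)\rangle$ and the $g-\alpha$ keywords for $o$.

*Gap.* If the bucket contains a vector $y$ orthogonal to $x$, some leaf $\langle y,\mu\rangle$ lies in all $\alpha$ groups. Then $\mathrm{OPT}=1$.

If $x\cdot y\ne0$, a fixed leaf $\langle y,\mu\rangle$ lies in each of these groups independently with probability at most $2^{-\ell}$. There are at most $M^2s^\zeta\le s^{8a+1}$ triples $\langle x,y,\mu\rangle$. The probability that any non-orthogonal triple puts its leaf in more than $k$ groups is therefore at most
$$s^{8a+1}\cdot2^\alpha\cdot2^{-k\ell}=O(1/s).$$
Outside this event, $\mathrm{OPT}\ge\alpha/k$ whenever the bucket contains no vector orthogonal to $x$. An index with ratio less than $\alpha/k$ distinguishes the two cases.

*Running time.* Build $O(\log M)$ independent copies of the index for each bucket, query all of them for each $x\in X$, and take majorities. We have $1+2\zeta<2$ and $(1+2\zeta)(1-\delta)\le1-\delta/2$. Up to polylogarithmic factors, the total time is
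$$\frac Ms\left(s^{2a}+Ms^{1-\delta/2}\right)=O\!\left(M^{2-\delta/(8a)}\right).$$
This contradicts OVH. □

Taking $\alpha=g-1$ rules out every ratio $o(g)$, including the $O(\sqrt g)$ of MonoGST+. More generally, consider queries in which all but $\alpha$ groups are single vertices, with $\alpha\ge\log^3g$. Theorem 2 achieves ratio $O(\alpha)$ in $O(gN^\varepsilon)$ time. Under OVH, *the best ratio for these queries is thus $\Theta(\alpha)$*, for any fixed construction exponent above 1 and any fixed query exponent strictly between 0 and 1.

**Corollary 2.** *Assume OVH, and let $a,\delta,k$ be as in Theorem 3. In vertex-weighted undirected graphs, and in edge-weighted directed graphs, no index with those time bounds has ratio less than $(g-1)/k$. This holds even if all weights are 0 or 1 and every group is a single vertex.*

*Proof.* Take the star above with $\alpha=g-1$. For each keyword $\lambda=\langle i,z\rangle$, add a vertex $v_\lambda$ adjacent to the leaves in its group, and replace that group by $\{v_\lambda\}$. Give the former leaves weight 1 and everything else weight 0. A tree containing $o$ and $v_\lambda$ must contain a member of the former group, so the gap is unchanged. The input size remains $O(N)$.

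For the directed version, use arcs of weight 1 from $o$ to the leaves and arcs of weight 0 from the leaves to the new vertices. Ask for an arborescence rooted at $o$. □

### 5.3 Indexes of Bounded Arity

An index has *arity $k$* if its memory consists of records, each determined by $G$, the random bits, and the groups of at most $k$ keywords specified in advance. We impose no limit on space or computation, and count only the bits that a query reads.

Inverted lists, cached shortest-path trees, distance indexes of $G$, and SketchGST all have arity 1. Materializing results for keyword pairs gives arity 2.

**Theorem 4.** *Fix $g$ and $1\le k\le g-2$.*

*(a) Some deterministic index of arity $k$, built in polynomial time, has ratio $\lceil(g-1)/k\rceil$ and reads $O(g|K_1|)$ numbers per query.*

*(b) Every index of arity $k$ with a smaller ratio reads $\Omega(\sqrt n)$ bits on some rooted query on an $n$-vertex star with unit weights. The bound is $\Omega(n)$ if the index is deterministic or if $k=1$.*

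*Proof.* (a) Store each group. For each set of at most $k$ keywords and each vertex $r$, also store a lightest tree that contains $r$ and meets their groups, together with its weight. These trees are computable in polynomial time [10].

Partition $K_2,\dots,K_g$ into $\lceil(g-1)/k\rceil$ blocks of size at most $k$. Choose $r\in K_1$ to minimize the sum of the stored weights over the blocks, and return the corresponding trees. If $r$ lies in an optimum GST, each term is at most $\mathrm{OPT}$.

(b) Introduce $p=\binom{g-1}{k}$ players, indexed by the $k$-subsets $S$ of $\{2,\dots,g\}$. Player $S$ sees every input set of Fact 2(a) except $Y_S\subseteq\{1,\dots,u\}$. Take the star with leaves $1,\dots,u$ and private leaves $v_2,\dots,v_g$, so that $n=u+g$. Define
$$K_1=\{o\},\qquad K_i=\{v_i\}\cup\bigcap_{S:\,i\notin S}Y_S\quad(2\le i\le g).$$

Player $S$ can compute $K_i$ for every $i\in S$, because $K_i$ does not involve $Y_S$. Hence every record is known to some player. The players simulate the query with shared random bits, writing one bit on the blackboard for each bit read.

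If the sets $Y_S$ have a common element, then $\mathrm{OPT}=1$. Conversely, suppose a leaf lies in $k+1$ of the groups. Each $S$ omits the index of one of those groups, so the leaf lies in every $Y_S$. Thus, if there is no common element, each leaf serves at most $k$ groups and $\mathrm{OPT}\ge\lceil(g-1)/k\rceil$. A smaller ratio decides disjointness, and Fact 2(a) applies.

For $k=1$, instead give player $i\in\{2,\dots,g\}$ its own set $Y_i$ from Fact 2(b), and put $K_i=Y_i\cup\{v_i\}$. The optimum is $1$ or $g-1$, and the same simulation applies. □

In particular, *the classical ratio $g-1$ is the exact threshold at arity 1*. Cached shortest-path trees attain it with $O(g)$ lookups on a rooted query. Any improvement requires reading a linear number of bits in the worst case.

## 6 RELATED WORK

### 6.1 Sublinear-Approximation Algorithms

Garg, Konjevod, and Ravi [14], combined with tree embeddings [11], gave ratio $O(\log^2n\log g)$. Hajiaghayi and Yun [17] improved this to $O(\log n\log g)$, and Belgi and Nutov [6] to $O(\log^2g)$. Ratio $\log^{2-\epsilon}g$ is impossible in polynomial time unless NP has quasipolynomial Las Vegas algorithms [18]. None of these algorithms uses preprocessing to avoid reading the graph.

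On trees of depth $h$, ratio $O(h\log g)$ is known through linear programming [14], and a combinatorial algorithm appears in [8]. *The role of TreeGST is to reach this ratio with $O(\log g)$ traversals.*

Giving a vertex several copies in a tree, and applying this to GSTP, is due to Bartal and Mendel [4]. See also the clan embeddings of Filtser and Le [12]. Our random orders and radii, and the telescoping of ball sizes, follow [11]. *In our construction, each terminal computes its copies from its own sketches.*

### 6.2 Index-Based Algorithms

KeyKG$^+$ [24] uses exact hub labels to obtain ratio $g-1$. A stored tree embedding can also serve as an index, but its factor $\log n$ does not give a sublinear ratio for short queries.

Our sketches are Cohen's [9], and Lemma 3 is a stretch argument in the style of Thorup and Zwick [25]. The estimate $\mathrm{est}$ follows vertex-to-label distance oracles [7, 19], which on their own yield ratio $O(g)$. The graph maintenance in Corollary 1 comes entirely from [16].

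### 6.3 Lower Bounds for Indexes

Exact intersection queries have conditional lower bounds [15] and pointer-machine lower bounds [3]. Data structures for orthogonal vectors are studied in [13].

The closest approximation lower bounds use the distributed PCP framework of Abboud, Rubinstein, and Williams [2], who treated subset queries. Abboud et al. [1] used that framework to obtain a polynomial gap, with an unspecified small exponent, for dynamic set cover. Theorem 3 applies the same framework with Rubinstein's protocol [22]. *Its gap is linear in the query length, even for queries of constant length*, which is what lets it match Theorem 2. The assignment of sets to players in Theorem 4 is the pattern of replicated secret sharing [20].

## 7 CONCLUSION

On undirected edge-weighted graphs, an updatable index of almost linear size can replace the shortest-path computations of MonoGST+ while improving the asymptotic ratio from $O(\sqrt g)$ to $O(\log^3g)$. Under OVH, no index with fixed polynomial construction time can combine a sublinear ratio with $O(N^{1-\delta})$ query time on all queries. Skipping large groups costs a constant per group in the ratio.

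Several limitations remain. Our ratio at almost linear query time is a factor $\log g$ above the best polynomial-time ratio. Its constant in Theorem 2 is exponential in $1/\varepsilon$, and we have not evaluated the index experimentally. Theorem 3 gives no explicit value of $k$. For randomized indexes of arity at least 2, raising $\Omega(\sqrt n)$ to $\Omega(n)$ is open.
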